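# Minimax Estimation of a Boundary or Frontier Under Small Observation Error of Unknown Shape

Claude

*Autonomous unpublished manuscript*

Suppose that a density falls discontinuously to 0 at the upper end, θ, of its support. The data carry independent errors of small scale σ, whose unknown density is unimodal with a smooth, nondegenerate peak at 0. Hall and Simar (2002) located θ with systematic error $O(\sigma^2)$, or $O(\sigma^3)$ under a symmetry condition at the peak. In this article we find the minimax rate for every sample size and all small σ, when the error-free density is Lipschitz below θ and has known smoothness $s>1$ next to θ. For bounded errors the optimal systematic error is of order $\sigma^{s+1}$, and no symmetry is needed. For unbounded errors the two tails contribute differently, and if either is unrestricted then $\sigma^2$ cannot be improved uniformly. One estimator attains all these rates without knowing σ or the tails. For light, unbounded tails and sufficiently large samples, under slightly stronger regularity conditions, we also obtain the exact asymptotic constant.

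KEY WORDS: Deconvolution; Frontier estimation; Measurement error; Minimax risk; Mode; Partial identification.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent copies of
$$X=\theta-U+Z, \tag{1}$$
where $U\ge0$ has a density $f$ with $f(0)>0$, and the error $Z$ is independent of $U$. In productivity analysis θ is the frontier and $U$ is inefficiency. Neither distribution is known. The density of $Z$ is taken to be $\sigma^{-1}g(\cdot/\sigma)$, where σ is small and $g$ is unimodal with its mode at 0. The aim is to estimate θ.

In general θ is not identifiable, so some error survives however large $n$ is. Hall and Simar (2002) showed that the point of steepest descent of the density of $X$ lies within $O(\sigma^2)$ of θ. They reduced this to $O(\sigma^3)$ when $f$ and $g$ have five derivatives, $g'''(0)=0$ and $g(0)g^{(4)}(0)\neq g''(0)^2$. They remarked, without details, that further corrections are possible, and they gave no lower bound.

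We determine how much accuracy is available. Suppose that $f$ is Lipschitz and has smoothness $s>1$ near 0, and that $g$ has a nondegenerate peak of smoothness $\beta\ge2$. If the left tail probabilities of $g$ are $O(t^{-p})$ and its right tail has $r$ bounded moments, then for small σ the minimax absolute error is of exact order
$$\sigma^{2+\min\{r,\;(s-1)p/(s+p)\}}+\sigma(n\sigma)^{-(\beta-1)/(2\beta+3)}+n^{-1}. \tag{2}$$
For bounded errors the first term becomes $\sigma^{s+1}$. Thus two derivatives, without symmetry, already give $\sigma^3$, and five give $\sigma^6$. The left tail, which corresponds to understated production, is the more damaging. We treat arbitrary bounds on that tail, and for rapidly decreasing ones we find the large-sample minimax risk to within a factor $1+o(1)$.

Simar (2007) carried the Hall–Simar method over to envelopment estimators. Most other work holds the error distribution fixed and assumes more about it. Neumann (1997), Goldenshluger and Tsybakov (2004), and Delaigle and Gijbels (2006) took it to be known. Kneip, Simar, and Van Keilegom (2015) took it to be normal with unknown variance, and Florens, Simar, and Van Keilegom (2020) took it to be symmetric. Ben-Moshe and Genesove (2026) used panel data instead. Carroll and Hall (2004) developed low-noise approximations for deconvolution based on known error moments. We know of no earlier minimax result for the Hall–Simar model. Our treatment is theoretical and is confined to a univariate endpoint.

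## 2. METHODOLOGY

### 2.1 A Simple Case: Exponential Inefficiency

Write $f_X$ for the density of $X$ and $q$ for that of $\theta+Z$, so that θ is the mode of $q$. If $f(u)=\mu e^{-\mu u}$, then
$$-f_X'+\mu f_X=\mu q.$$
When $Z$ is bounded below, the right side vanishes a short distance to the left of θ, and there $\mu=f_X'/f_X$. Hence θ is recovered exactly by maximizing a corrected gradient, whose coefficient is learned away from the peak.

For general $f$ we add repeated integrals of $f_X$ to the correction. This is a truncated Volterra resolvent. Van Es, Jongbloed, and van Zuijlen (1998) used the resolvent to invert a known kernel with a jump. Here the kernel is $f$, and its resolvent has to be estimated from the same data.

### 2.2 Correcting the Gradient to Any Order

Write $s=m+\alpha$, where $m$ is an integer and $0<\alpha\le1$. Let $[f]_{s,I}$ be the α-Hölder constant of $f^{(m)}$ on $I$. Let $\|f\|_{s,I}$ be the largest of $[f]_{s,I}$ and $\sup_I|f^{(j)}|$, $0\le j\le m$. The same notation applies to other indices, but $m$ and α always refer to $s$. Fix $s>1$, $\beta\ge2$ and $L\ge1$, and assume the following.

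**(C₁)** $|\theta|\le1$, $f(0)\ge1/L$, $\|f\|_{s,[0,4]}\le L$, and either $\|f\|_{1,[0,\infty)}\le L$ or $P(Z\le1)=1$.

**(C₂)** $g$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, $\|g\|_{\beta,[-1,1]}\le L$, and $|g'(v)|\ge|v|/L$ for $|v|\le1$.

Like Hall and Simar, we assume a known search interval for θ, here at most half as long as the stretch on which $f$ is smooth. The numerical endpoints otherwise only fix units for $X$ and σ. In particular, a unimodal $g$ that is twice continuously differentiable near 0, with $g''(0)\ne0$, satisfies (C₂) with $\beta=2$ after rescaling.

Put $S_0=f_X$, $S_j(x)=\int_x^2S_{j-1}$, $F_0=f$ and $F_j(u)=\int_0^uF_{j-1}$. For $a=(a_0,\ldots,a_{m-1})$ define
$$G_a=-f_X'+\sum_{j<m}a_jS_j,\qquad e_a=f'+\sum_{j<m}a_jF_j .$$
We show in Appendix A.1 that almost everywhere on $[-2,2]$,
$$G_a(x)=f(0)q(x)+\int_x^2e_a(t-x)q(t)\,dt+R_a(x), \tag{3}$$
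where $R_a$ involves only errors larger than 1. Let $a^*$ solve the triangular system
$$f^{(i+1)}(0)+\sum_{j\le i}a_j^*f^{(i-j)}(0)=0,\qquad 0\le i<m, \tag{4}$$
and put $e=e_{a^*}$. Then $a^*$ and $\|e\|_{s-1,[0,4]}$ are bounded in terms of $s$ and $L$, and $e^{(i)}(0)=0$ for $i<m$. Therefore $|e(u)|\le Cu^{s-1}$, and $G_{a^*}$ is close to a multiple of $q$. The Hall–Simar approximation corresponds to $a=0$.

### 2.3 Empirical Methods

For smooth ψ supported in $(-2,2)$, put $\psi^{[0]}=\psi$ and $\psi^{[j]}(x)=\int_{-\infty}^x\psi^{[j-1]}$. Integration by parts gives
$$\int\psi G_a=E\Big\{\psi'(X)+\sum_{j<m}a_j\psi^{[j]}(X)I(X\le2)\Big\}. \tag{5}$$
Let $\hat G_a[\psi]$ denote the corresponding sample mean. Divide the data into three subsamples of size $\lfloor n/3\rfloor$, one for each step below. The constants $c_0,h_0,A,\epsilon,\ell_0,B$ depend only on $s,\beta,L$ and are chosen in the Appendix.

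*Step 1: Rough location and scale.* Let $\hat D_h(x)$ be the empirical version of
$$D_h(x)=h^{-1}\{P(x-h<X\le x)-P(x<X\le x+h)\}.$$
All searches are restricted to $[-3/2,3/2]$, with ties resolved to the left. Put $h_k=2^{-k}h_0$ and $\tau_{-1}=0$. For $k=0,1,\ldots$, let $\tau_k$ maximize $\hat D_{h_k}$ over the points of $h_k\mathbb Z$ within $3Ah_k$ of $\tau_{k-1}$. Stop as soon as $\hat D_{h_k}(\tau_k)<2c_0$ or $h_k\le1/n$, and put $\hat\sigma=h_k$. Then let τ maximize $\hat D_{\epsilon\hat\sigma}$ over the points of $\epsilon\hat\sigma\mathbb Z$ within $6A\hat\sigma$ of $\tau_k$.

*Step 2: Coefficients.* Fix smooth functions $\phi_i$, supported on $[2,3]$, such that $\int\phi_i(u)u^j\,du/j!=\delta_{ij}$ for $0\le i,j<m$. Put $\psi_{i\ell}(x)=\ell^{-1}\phi_i\{(\tau-x)/\ell\}$, and let $\hat a(\ell)$ solve the linear equations
$$\hat G_a[\psi_{i\ell}]=0,\qquad 0\le i<m. \tag{6}$$
Form the box $\{a:|a_j-\hat a_j(\ell)|\le B\ell^{s-1-j}\text{ for all }j\}$, taken to be empty if (6) is singular. Starting from $[-B,B]^m$, intersect these boxes in turn for $\ell=\ell_0,\ell_0/2,\ldots$, as long as $\ell\ge1/n$. Let $\hat a$ be the center of the last nonempty intersection.

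*Step 3: The peak.* Let $K$ be smooth and supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$. Put $b=\frac12\hat\sigma(1+n\hat\sigma)^{-1/(2\beta+3)}$. Estimate $G_{\hat a}'(x)$ by
$$\hat H(x)=\hat G_{\hat a}\big[-b^{-2}K'\{(\cdot-x)/b\}\big].$$
With $\mathcal W=[\tau-\hat\sigma/4,\tau+\hat\sigma/4]$, define
$$\hat\theta=\tau-\hat\sigma/4+\operatorname{Leb}\{x\in\mathcal W:\hat H(x)>0\}. \tag{7}$$

Each step adapts a known device. The first is a multiscale mode search (compare Arias-Castro, Qiao, and Zheng 2022). The second combines modulating functions (Shinbrot 1957) with the selection rule of Lepski (1990) and Goldenshluger and Nemirovski (1997). The third locates a sign change by Lebesgue measure, as did Dette, Neumeyer, and Pilz (2006).

## 3. THEORETICAL STATISTICAL PROPERTIES

### 3.1 Accuracy of the Estimator

Put $\gamma=(\beta-1)/(2\beta+3)$, $\rho=\sigma(n\sigma)^{-\gamma}$ and $Z^\circ=\min\{\max(Z,0),1\}$. Let λ be the least $\ell\ge\sigma$ for which
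$$P(Z<-\ell)\le\ell^s\quad\text{and}\quad E(Z^\circ)^{s-1}\le\ell^{s-1}.$$

**Theorem 1.** *There exist $C,\sigma_0>0$, depending only on $s,\beta,L$, such that under (C₁) and (C₂), for all $n\ge3$ and $\sigma\le\sigma_0$,*
$$E|\hat\theta-\theta|\le C(\sigma^2\lambda^{s-1}+\rho+n^{-1}). \tag{8}$$

No tail condition is imposed. Always $\lambda\le1$, and $\lambda\to0$ as $\sigma\to0$ for each fixed $g$. So the systematic term is $o(\sigma^2)$ for every fixed error shape, and it is $O(\sigma^{s+1})$ if $g$ has compact support.

Assuming six derivatives, Hall and Simar (2002, sec. 5) obtained total error $O_p(\sigma^2)$ when σ exceeds $n^{-1/4}$ by a power of $n$. For $s=\beta=6$ and compactly supported $g$, the bound (8) is of order $\sigma^7+\sigma^{2/3}n^{-1/3}+n^{-1}$. This is $o(\sigma^2)$ throughout their range.

### 3.2 Optimality, and the Roles of the Two Tails

Let $r\ge0$. Let $T:[0,\infty)\to[0,1]$ be nonincreasing, with $T=1$ on $[0,6)$; the value 6 merely leaves room for the peak. Consider the following condition.

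**(C₃)** $P(Z<-\sigma t)\le T(t)$ for all $t\geq 0$, and $E\{\max(1,Z/\sigma)\}^r\le L$.

Let $\mathcal R$ be the infimum over estimators, which may use σ, $T$ and $r$, of the supremum of mean absolute error over models satisfying (C₁)–(C₃). Define
$$\ell_T=\inf\{\ell>0:T(\ell/\sigma)\le\ell^s\}.$$
For $\sigma<1/6$ we have $6\sigma\le\ell_T\le1$.

**Theorem 2.** *If $L\ge L_0(s,\beta,r)$, then for all $n\ge3$ and all sufficiently small σ,*
$$\mathcal R\asymp\sigma^2\ell_T^{s-1}+\sigma^{2+r}+\rho+n^{-1}. \tag{9}$$
*The implied constants and the threshold for σ depend only on $s,\beta,r,L$. The estimator (7) attains this rate.*

The first term in (9) takes the following forms; the third row gives (2).

| $T(t)$ for $t\ge6$ | Order of $\sigma^2\ell_T^{s-1}$ |
|---|---|
| $0$ | $\sigma^{s+1}$ |
| $e^{-t^2/2}$ | $\sigma^{s+1}\{\log(1/\sigma)\}^{(s-1)/2}$ |
| $(6/t)^p$ | $\sigma^{2+(s-1)p/(s+p)}$ |
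| $1$ | $\sigma^2$ |

The first two terms in (9) arise from pairs of models that give exactly the same distribution of $X$. If $T\equiv1$ or $r=0$, then $\sigma^2$ is the best uniform order, however smooth $f$ may be. The term ρ reflects the estimation of an inflection point from about $n\sigma$ observations. For $\beta=2$ its exponent is the familiar $1/7$ (see Schmidt-Hieber, Munk, and Dümbgen 2013).

Although $\hat\theta$ adapts to the tails, one cannot adapt to $s$ as well. Take $1<s<s'$, $p>0$, $r=s'-1$ and $L$ large. Compare the class having smoothness $s$ and the first bound in the table with the class having smoothness $s'$ and the third. For $n$ large enough relative to $1/\sigma$, both minimax risks are of smaller order than $\sigma^{2+(s-1)p/(s+p)}$. Yet every estimator has risk of at least that order on one of the two classes; see Appendix A.4.

### 3.3 The Exact Constant for Light Tails

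To obtain a constant we must normalize the roughness of $f$ and the curvature of $g$. Fix $\Lambda>0$.

**(C₄)** $[f]_{s,[0,4]}\le\Lambda f(0)$ and $|g''(0)|\ge g(0)$.

The standard normal density gives equality in the second part. Let $\mathcal R_\Lambda$ be the minimax risk under (C₁)–(C₄). Put $c_s=\prod_{i=1}^{m-1}(s-i)^{-1}$, so that $c_s=1/(s-1)!$ for integer $s$.

**Theorem 3.** *Assume that $\beta>2$, $r\ge s-1$ and $L\ge L_0(s,\beta,r,\Lambda)$. Let $T$ be fixed and positive, with $T(ct)/T(t)\to0$ as $t\to\infty$ for each $c>1$. If $\sigma\to0$, and $n$ increases so that $\rho=o(\sigma^2\ell_T^{s-1})$, then*
$$\mathcal R_\Lambda=\{1+o(1)\}\,c_s\Lambda\,\sigma^2\ell_T^{s-1}. \tag{10}$$

For the Gaussian bound in the table, $\ell_T\sim\sigma\{2s\log(1/\sigma)\}^{1/2}$. With $s=2$ the minimax risk is then asymptotic to $2\Lambda\sigma^3\{\log(1/\sigma)\}^{1/2}$. The estimator used for (10) is a variant of (7) that makes use of $\ell_T$.

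## APPENDIX: PROOFS OF THE THEORETICAL RESULTS

The letters $c$ and $C$ denote positive constants depending only on the fixed parameters. We use Bernstein's inequality in the following form. A mean of $N$ independent, identically distributed variables, bounded by $M$ and with variance at most $v$, deviates from its expectation by $t$ or more with probability at most $2\exp\{-cNt^2/(v+Mt)\}$.

### A.1 Derivation of (3) and Related Bounds

In the second case of (C₁), the values of $f$ on $(4,\infty)$ do not affect $f_X$ on $[-2,\infty)$, which is all we use. We may therefore calculate as though $\|f\|_{1,[0,\infty)}\le L$. By (C₂), $g\le L$ and $f_Z(z)\le1/|z|$, where $f_Z$ is the density of $Z$. Also, for $|v|\le1$,
$$g(v)\ge(1-v^2)/(2L),\qquad v^2/(2L)\le g(0)-g(v)\le Lv^2/2. \tag{A.1}$$
We have $f_X(x)=\int_x^\infty f(t-x)q(t)\,dt\le L$, and almost everywhere
$$-f_X'(x)=f(0)q(x)+\int_x^\infty f'(t-x)q(t)\,dt. \tag{A.2}$$
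For $|x|\le2$ put $w_0(x)=\int_2^\infty f(t-x)q(t)\,dt$ and $w_j(x)=\int_x^2w_{j-1}$. Fubini's theorem gives
$$S_j(x)=\int_x^2F_j(t-x)q(t)\,dt+w_j(x). \tag{A.3}$$
Hence (3) holds with $R_a=-w_0'+\sum a_jw_j$.

The function $w_0'$ is a convolution of the bounded function $f'$ with $qI_{(2,\infty)}$. By unimodality the latter has total variation at most $2f_Z(1)\le4P(Z>1/2)$. So $w_0'$ is Lipschitz, and for bounded $a$,
$$|w_j|+|R_a|+|R_a'|\le CP(Z>1/2)\le CE(Z^\circ)^{s-1}. \tag{A.4}$$

Let $q_1=qI_{(-\infty,2)}$, which has bounded variation. By (3), $G_a$ is Lipschitz on $|x-\theta|<\sigma$, and almost everywhere there
$$G_a'(x)=f(0)q'(x)+\int_{(x,2]}e_a(t-x)\,dq_1(t)+R_a'(x). \tag{A.5}$$
For such $x$, and $0\le\zeta\le s-1$,
$$\int_{(x,2]}(t-x)^\zeta\,|dq_1|(t)\le C\sigma^{-1}\{\sigma^\zeta+E(Z^\circ)^\zeta\}. \tag{A.6}$$
Indeed, the range $t\le\theta+\sigma$ contributes at most $(2\sigma)^\zeta\,2L/\sigma$. Beyond that range $q_1$ is nonincreasing and $t-x\le2(t-\theta)$. Integration by parts bounds its contribution by
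$$2^\zeta\Big\{L\sigma^{\zeta-1}+\zeta\int_\sigma^3z^{\zeta-1}f_Z(z)\,dz\Big\},$$
and $z^{\zeta-1}\le z^\zeta/\sigma$ in the integral.

### A.2 Properties of the Pilot Estimators

We prove that
$$E(|\tau-\theta|+\hat\sigma)^2\le C(\sigma+n^{-1})^2. \tag{A.7}$$
We also prove that, if $n\sigma\ge2A$, then on an event Ω determined by the first subsample, with $P(\Omega^c)\le Ce^{-cn\sigma}$,
$$\sigma/(2A)<\hat\sigma<\sigma,\qquad|\tau-\theta|\le\hat\sigma/4. \tag{A.8}$$

Since $D_h(x)=-\int(1-|y-x|/h)_+f_X'(y)\,dy$, (A.2) gives
$$\Big|D_h(x)-f(0)\int(1-|y-x|/h)_+\,q(y)\,dy\Big|\le Lh. \tag{A.9}$$
Take $c_0=1/(72L^2)$, $h_0=c_0/(2L)$ and $A=1+2L^2/c_0$. Note that $Ah_0\ge1$. For $h\le h_0$:

(a) If $h\ge\sigma$ and $|x-\theta|\le h/2$, then $D_h(x)\ge3c_0$. To see this, restrict the integral to $|y-\theta|\le\sigma/4$ and use (A.1).

(b) If $|x-\theta|\ge Ah$ or $h\le\sigma/A$, then $D_h(x)\le c_0$. This follows from $q(y)\le\min(1/|y-\theta|,L/\sigma)$.

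Let $1/\epsilon$ be a large integer and let $0<\delta\le c_0$; both are specified below. Let $\Omega_k$ be the event that $|\hat D_h-D_h|<\delta$ at all points of $h\mathbb Z\cap[-3/2,3/2]$ within $11Ah_k$ of θ, for both $h=h_k$ and $h=\epsilon h_k$. The number of points is bounded, so Bernstein's inequality gives $P(\Omega_k^c)\le Ce^{-cnh_k}$.

Suppose that $|\tau_{k-1}-\theta|\le2Ah_k$, as is true for $k=0$, and that $\Omega_k$ holds. The candidates for $\tau_k$ lie within $5Ah_k$ of θ, and one lies within $h_k/2$. By (a), the threshold $2c_0$ cannot stop the search if $h_k\ge\sigma$. By (b), if it does not stop the search, then $h_k>\sigma/A$ and $|\tau_k-\theta|<Ah_k=2Ah_{k+1}$. This continues the induction.

Let $t\ge\max(\sigma,1/n)$. On $\bigcap_{h_k>t}\Omega_k$ the search reaches the first $k$ with $h_k\le t$, and $|\tau_{k-1}-\theta|\le2At$. All later moves total at most $12At$. Hence
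$$P(|\tau-\theta|+\hat\sigma>15At)\le Ce^{-cnt},$$
which gives (A.7).

Next take $\sigma\le h_0$ and $\Omega=\bigcap_{h_k>\sigma/(2A)}\Omega_k$. The induction gives the first part of (A.8). It also shows that the candidates for τ lie within $11A\hat\sigma$ of θ and include the grid point nearest θ.

With $h=\epsilon\hat\sigma$, (A.9) shows that $\sigma\hat D_h(x)/h$ is within $L\sigma+2A\delta/\epsilon$ of $f(0)\bar g(x)$. Here $\bar g(x)$ is a weighted average of $g$ over points within ε of $(x-\theta)/\sigma$. At the grid point nearest θ, (A.1) gives $\bar g\ge g(0)-2L\epsilon^2$. If $|x-\theta|\ge\sigma/(8A)$ and $\epsilon\le1/(16A)$, it gives $\bar g(x)\le g(0)-(16A)^{-2}/(2L)$. Choosing first ε, and then δ and $\sigma_0$, small enough, we obtain $|\tau-\theta|<\sigma/(8A)$. This completes (A.8).

### A.3 Derivation of (8)

Always $|\hat\theta-\tau|\le\hat\sigma/4$, so (A.7) settles the case $n\sigma<2A$. Otherwise, by the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $C\sigma e^{-cn\sigma}\le C\rho$ to the risk. From now on we condition on a first subsample in Ω.

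*The coefficients.* Let $\lambda\le\ell\le\ell_0\le1/8$ and $x=\tau-\ell u$, with $2\le u\le3$. Then $7\ell/4\le\theta-x\le13\ell/4$. Unimodality gives
$$q(x)\le2P(Z<-\ell)/\ell\le2\ell^{s-1}.$$
For $t=\theta+Z\in(x,2]$ we have $t-x\le4\ell+3Z^\circ$. Also $E(Z^\circ)^\zeta\le\ell^\zeta$ for $0<\zeta\le s-1$, by Jensen's inequality. So (3), (A.4) and $|e(u)|\le Cu^{s-1}$ yield
$$|G_{a^*}(x)|\le C\ell^{s-1}. \tag{A.10}$$

Put $V=(\theta+Z-\tau)/\ell$ and $\mathcal E=\{-\ell\le Z\le2-\theta\}$. For $j<m$ and $v\le4$ we have $|F_j(v)-f(0)v^j/j!|\le Cv^{j+\alpha}$, where $j+\alpha\le s-1$. Thus (A.3), (A.4) and $P(Z<-\ell)\le\ell^s$ give
$$\ell^{-j}S_j(x)=f(0)E\{(u+V)^jI_{\mathcal E}\}/j!+O(\ell^\alpha).$$
Consequently the matrix $M_{ij}=\ell^{-j}\int\psi_{i\ell}S_j$ is within $O(\ell^\alpha)$ of the upper triangular matrix with entries $f(0)E(V^{j-i}I_{\mathcal E})/(j-i)!$, $i\le j$. These entries are bounded. The diagonal entries equal $f(0)P(\mathcal E)\ge(1-2\ell^{s-1})/L$.

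Each of the variables $\psi_{i\ell}'(X)$ and $\psi_{i\ell}^{[j]}(X)I(X\le2)$ is bounded by $C\ell^{-2}$ and has variance at most $C\ell^{-3}$. All their sample means are therefore within $\ell^{s-1}$ of their expectations, except with probability $C\exp(-cn\ell^{2s+1})$. In that case the empirical matrix $\hat M$ equals $M+O(\ell^\alpha)$, and it has a bounded inverse if $\ell_0$ is small. Equations (6) read
$$\sum_j\hat M_{ij}\,\ell^j\{\hat a_j(\ell)-a_j^*\}=-\hat G_{a^*}[\psi_{i\ell}], \tag{A.11}$$
and the right side is $O(\ell^{s-1})$ by (A.10). So for large enough $B$ the box at scale ℓ contains $a^*$, as does $[-B,B]^m$.

Put $\lambda_n=\max(\lambda,n^{-\gamma/(s+\gamma)})$. Since $\gamma<1/2$, the quantity $n\lambda_n^{2s+1}$ is at least a fixed positive power of $n$. Therefore, except with probability $C/n$, all boxes with $\ell\ge\lambda_n$ contain $a^*$. The exceptional event adds at most $C/n$ to the risk. Outside it,
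$$|\hat a_j-a_j^*|\le C\lambda_n^{s-1-j},\qquad 0\le j<m. \tag{A.12}$$
If $\lambda_n>\ell_0$, then (A.12) holds simply because $\hat a\in[-B,B]^m$.

*The peak.* Condition also on a second subsample for which (A.12) holds. Then
$$|e_{\hat a}(u)|\le Cu^{s-1}+C\sum_j\lambda_n^{s-1-j}u^j.$$
By (A.4)–(A.6), $|G_{\hat a}'-f(0)q'|\le C\lambda_n^{s-1}/\sigma$ on $|x-\theta|<\sigma$.

By (A.8), $\theta\in\mathcal W$, all points within $b$ of $\mathcal W$ satisfy $|x-\theta|<\sigma$, and $b\asymp\sigma(n\sigma)^{-1/(2\beta+3)}$. The conditional mean of $\hat H(x)$ is $H(x)=\int K(v)G_{\hat a}'(x+bv)\,dv$. Smoothing changes $q'$ by at most $Cb^{\beta-1}\sigma^{-\beta-1}$, and (5) gives $\operatorname{var}\hat H(x)\le C/(nb^5)$. Thus on $\mathcal W$,
$$\sigma^3|H-f(0)q'|\le C(\sigma^2\lambda_n^{s-1}+\rho),\qquad\sigma^6\operatorname{var}\hat H\le C\rho^2. \tag{A.13}$$

By (C₂), $\sigma^3f(0)q'(x)$ has the sign of $\theta-x$ and modulus at least $|x-\theta|/L^2$. Let $d$ be a large multiple of $\sigma^2\lambda_n^{s-1}+\rho$. For $x\in\mathcal W$ with $|x-\theta|>d$, the same is true of $\sigma^3H(x)$, with half that lower bound. By Chebyshev's inequality, $\hat H(x)$ then fails to have the correct sign with probability at most $C\rho^2/(x-\theta)^2$.

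By (7), $|\hat\theta-\theta|$ is at most $d$ plus the measure of the set of such failures. So its conditional mean is at most
$$d+C\rho^2/d. \tag{A.14}$$
Finally, if $\lambda_n>\lambda$, then $\lambda_n\ge\sigma$ gives $\sigma^2\lambda_n^{s-1}/\rho\le n^\gamma\lambda_n^{s+\gamma}=1$. This proves (8).

### A.4 Derivation of (9)

Under (C₃), $E(Z^\circ)^{s-1}\le L\sigma^{\min(r,s-1)}$. Hence $\lambda^{s-1}\le C(\ell_T^{s-1}+\sigma^r)$, and the upper bound follows from (8).

For the lower bounds we use Le Cam's two-point argument (see Tsybakov 2009, chap. 2). Suppose that two models have endpoints Δ apart and that their sample distributions are at total variation distance $v$. Then every estimator has risk at least $(1-v)\Delta/2$ under one of them.

*Moving the mode.* Let $W$ have density $g_0(v)\propto\exp\{-8\kappa/(4-v^2)\}$ on $(-2,2)$, where $1\le\kappa\le2$. Then $(\log g_0)''\le-\kappa$, with equality at 0. Let $\nu\ge0$ be continuous and nonincreasing on $[0,\infty)$, with $\nu(0)\le2$ and $\int\nu\le2$. Let ξ be independent of $W$, with law proportional to $\delta_0+\nu(u)\,du$. We claim that for small σ the variable $\sigma W\pm\xi$ is unimodal, with mode
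$$\pm\kappa^{-1}\sigma^2\bar\nu\{1+O(\sigma)\},\qquad\text{where }\nu(2\sigma)\le\bar\nu\le\nu(0). \tag{A.15}$$
Moreover, after centering at its mode it satisfies (C₂) for large $L$, with $|g''(0)|/g(0)=\kappa+O(\sigma)$.

By symmetry it suffices to take the minus sign. The density of $W-\xi/\sigma$ is proportional to
$$g_1(v)=g_0(v)+\sigma\int_0^\infty\nu(\sigma w)g_0(v+w)\,dw.$$
The second term and each of its derivatives are $O\{\sigma\nu(0)\}$. Hence $(\log g_1)''\le-1/2$ on $[-3/2,3/2]$. Clearly $g_1$ is nonincreasing for $v\ge0$. For $v\le-1$, integration by parts and the monotonicity of ν give $g_1'\ge g_0'-\sigma\nu(0)g_0\ge0$. So $g_1$ is unimodal.

Finally, $g_1'(0)=-\sigma\bar\nu g_0(0)$, where $\bar\nu$ is the average of $\nu(\sigma w)$ under the probability density $|g_0'(w)|/g_0(0)$ on $[0,2]$. Since $g_1''=-\kappa g_0(0)+O(\sigma)$ within $O(\sigma)$ of 0, the claim follows. We take $\kappa=1$ in the rest of this subsection.

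*The left tail.* For $0<\ell\le1$ and $\Lambda_1>0$, put
$$\Psi(u)=\Lambda_1c_ss^{-1}(\ell-u)_+^s,\qquad\nu=-2\Psi',\qquad f_0(u)=\min(1,e^{4-u}).$$
Note that $[\Psi]_{s,[0,4]}=\Lambda_1$. Let $U_1$ be independent of $(W,\xi)$, with density proportional to $f_0+\Psi$. Let $\theta_1\le0$ be the mode of $\sigma W-\xi$. The variable $\sigma W-\xi-U_1$ has two representations of the form (1):

(I) $\theta=0$, $U=U_1+\xi$, $Z=\sigma W$;

(II) $\theta=\theta_1$, $U=U_1$, $Z=\sigma W-\xi-\theta_1$.

In both, the density of $U$ is Lipschitz on $[0,\infty)$. In (I) it is proportional on $[0,4]$ to $1+2\Psi(0)-\Psi+\nu*\Psi$. Here $\nu*\Psi(u)=\Lambda_1^2\ell^{2s}J(u/\ell)$ for a fixed function $J$, and $m$ differentiations of the convolution show that $\|J\|_{s,[0,\infty)}<\infty$. Thus both models satisfy (C₁) for large $L$, and
$$[f]_{s,[0,4]}/f(0)\le\Lambda_1+O(\ell^s). \tag{A.16}$$

Take $\Lambda_1=1$ and $\ell=\ell_T/2\ge3\sigma$. In (II), $-5\ell_T/6\le Z\le3\sigma$ and $P(Z<-6\sigma)\le\int\nu\le\ell_T^s$. Since $T(t)\ge\ell_T^s$ whenever $\sigma t<\ell_T$, (C₃) holds. By (A.15), $|\theta_1|\ge c\sigma^2\ell_T^{s-1}$, which gives the first term of (9).

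The same argument applies if $U_1$ has density proportional to $f_0$. Then (I) has smoothness $s$ and bounded errors, while (II) has every degree of smoothness on $[0,4]$ and satisfies (C₃). Taking $T(t)=(6/t)^p$ for $t\ge6$ proves the claim about adaptation in Section 3.2.

*The right tail.* For $0\le\eta\le1$, let $U_\eta$ have density
$$\tfrac1{65}e^{-u}\{1+\tfrac{32}3u^3+\eta(u+\tfrac32u^2-\tfrac23u^3)\},\qquad u\ge0.$$
This satisfies (C₁) for large $L$. Put $N(z)=(1-z)^2+12$ and
$$\omega(t)=e^{-t}\{12^{-1/2}\sin(12^{1/2}t)-\cos(12^{1/2}t)\}.$$
Direct integration gives, for imaginary $z$,
$$Ee^{-zU_\eta}=\frac{(z+5)\{N(z)+\eta z\}}{65(1+z)^4},\qquad\int_0^\infty e^{zt}\omega(t)\,dt=\frac z{N(z)}. \tag{A.17}$$

Let $\nu_1(t)=\sigma^re^{-t/2}$ and $\nu_2=\nu_1+\eta(\omega+\nu_1*\omega)$, where $\eta=c_1\sigma^r$. The function $\omega+\nu_1*\omega$ and its derivative are $O(e^{-t/2})$. So for a small constant $c_1>0$, $\nu_2$ is positive and decreasing. Also $\int\nu_2=\int\nu_1$ and $\nu_2(0)=(1-c_1)\sigma^r$.

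Let $\xi_1,\xi_2$ be the corresponding versions of ξ. Since $\delta_0+\nu_2=(\delta_0+\nu_1)*(\delta_0+\eta\omega)$, (A.17) shows that, with independent summands,
$$\sigma W+\xi_1-U_\eta\quad\text{and}\quad\sigma W+\xi_2-U_0$$
have the same distribution. In the $i$th model take θ to be the mode of $\sigma W+\xi_i$, and $Z=\sigma W+\xi_i-\theta$. Then $Z\ge-3\sigma$ and $E\{\max(1,Z/\sigma)\}^r\le C$, so (C₃) holds. Because $\bar\nu_i=\nu_i(0)+O(\sigma^{1+r})$, (A.15) shows that the endpoints differ by $\{c_1+O(\sigma)\}\sigma^{2+r}$. This gives the second term of (9).

*Sampling error.* Let $U$ be standard exponential. With $Z=\sigma W$, the models $\theta=0$ and $\theta=1/(2n)$ have sample distributions at total variation distance at most $1/2$. This gives the term $n^{-1}$, which dominates ρ when $n\sigma\le1$.

For $n\sigma>1$, put $h=(n\sigma)^{-1/(2\beta+3)}$ and $g_2(v)=g_0(v)+\eta h^\beta\chi'(v/h)$. Here χ is smooth and supported on $[-1,1]$, $\chi''(0)=1$, and $\eta>0$ is a small constant. The perturbation has norm $O(\eta)$ of order β. So $g_2$ is a unimodal density, and after centering at its mode $v_2$ it satisfies (C₂) and (C₃). Since $g_2'(0)=\eta h^{\beta-1}$, we have $\sigma|v_2|\ge c\eta\rho$.

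Let $p_0$ and $p_2$ be the densities of $\sigma W-U$ when $W$ has densities $g_0$ and $g_2$. These models have endpoints 0 and $\sigma v_2$. With $\chi_1(t)=\eta h^{\beta+1}\chi\{t/(\sigma h)\}$,
$$p_2(x)-p_0(x)=-\chi_1(x)+\int_x^\infty e^{x-t}\chi_1(t)\,dt.$$
This vanishes for $x>\sigma$, while $p_0(x)\ge ce^x$ for $x\le\sigma$. Hence
$$\int(p_2-p_0)^2/p_0\le C\eta^2\sigma h^{2\beta+3}=C\eta^2/n.$$
The total variation distance between the sample distributions is at most $\frac12(e^{C\eta^2}-1)^{1/2}$, which is below $1/2$ for small η. This gives the term ρ and completes (9).

### A.5 Derivation of (10)

The assumptions on $T$ imply that $\ell_T\to0$ and $\ell_T/\sigma\to\infty$. By the definition of $\ell_T$ and the ratio condition,
$$T(c\ell_T/\sigma)/\ell_T^s\to0\ \ \text{for }c>1,\qquad T(c\ell_T/\sigma)/\ell_T^s\to\infty\ \ \text{for }0<c<1. \tag{A.18}$$
Fix a small $\eta>0$. Below, $C$ does not depend on η, although the $O$ and $o$ terms may. Those terms are uniform over the class.

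*Lower bound.* Use models (I) and (II) with $\kappa=1+\eta$, $\Lambda_1=(1-\eta)\Lambda$ and $\ell=(1-\eta)\ell_T$. For small σ, (C₄) holds by (A.16) and the claim at (A.15). In (II), $Z\ge-(1-\eta/2)\ell_T$ and $P(Z<-6\sigma)\le C\ell_T^s$, so (A.18) gives (C₃). Now $\bar\nu\sim\nu(0)=2\Lambda_1c_s\ell^{s-1}$. Therefore
$$\mathcal R_\Lambda\ge\tfrac12|\theta_1|\sim\frac{(1-\eta)^s}{1+\eta}\,c_s\Lambda\sigma^2\ell_T^{s-1}.$$

*Upper bound.* Retain Steps 1 and 3. In Step 2 use the single scale $\ell=(1+\eta)\ell_T$, and replace $\phi_i$ by
$$\sum_{j=i}^{m-1}\frac{(-1)^{j-i}}{(j-i)!}\,\eta^{-j-1}\phi_j\{2+(u-1)/\eta\}^{\sharp}.$$
Here $\phi_j(\cdot)^\sharp$ denotes a fixed smooth function on $[2,3]$ whose integral against a polynomial of degree less than $m$ is that polynomial's $j$th derivative at 2. The new $\phi_i$ are supported on $[1,1+\eta]$. They satisfy $\int\phi_iQ=Q^{(i)}(0)$ for polynomials $Q$ of degree less than $m$, and $\int|\phi_0|\le C\eta^{1-m}$. Write $\hat a$ for the solution of (6), or 0 if the system is singular. As before, $\Omega^c$ contributes $O(\rho)$ to the risk, and we work on Ω.

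Let $x=\tau-\ell u$ with $1\le u\le1+\eta$. Unimodality and (A.18) give $q(x)=o(\ell^{s-1})$, and the bound in (A.4) is $O(\sigma^{s-1})=o(\ell^{s-1})$. By (C₃), $V\to0$ in probability and $EV_+^{s-1}\to0$. The functions $\ell^{1-s}e(\ell v)$ are equicontinuous on compact sets and bounded by $Cv^{s-1}$. So (3) and (A.3) give
$$G_{a^*}(x)=e(\ell u)+o(\ell^{s-1}),\qquad\ell^{-j}S_j(x)=f(0)u^j/j!+o(1).$$

For small σ we have $n\ell^{2s+1}\ge n\sigma(\sigma\ell^{s-1})^2\ge(n\sigma)^{1-2\gamma}$. Also the loss on Ω is at most σ. By Bernstein's inequality we may therefore assume, at a cost of $O(\rho)$, that all the sample means in (6) are within $\eta\ell^{s-1}$ of their expectations. Then $\hat M=f(0)I+o(1)$. By (A.11), $\hat a_j-a_j^*=O(\ell^{s-1-j})$ and, for small σ,
$$\Big|f(0)(\hat a_0-a_0^*)+\int\phi_0(u)e(\ell u)\,du\Big|\le C\eta\ell^{s-1}. \tag{A.19}$$

By (4), the ratios $f^{(i)}(0)/f(0)$, $i\le m$, are known polynomials in $a^*$. Hence so is
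$$\Pi(a^*)=\sum_{j<m}a_j^*f^{(m-j)}(0)/f(0).$$
Put $\bar e(u)=e(u)-f(0)\Pi(a^*)u^m/m!$. On $[0,2\ell]$ the function $\bar e^{(m-1)}-f^{(m)}$ has derivative $O(\ell^\alpha)$. So (C₄) gives $[\bar e]_{s-1,[0,2\ell]}\le\Lambda f(0)+o(1)$.

Let $Q$ be the Taylor polynomial of degree $m-1$ of $\bar e(\ell u)$ at $u=1$. For $0\le u\le2$,
$$|\bar e(\ell u)-Q(u)|\le c_s\{\Lambda f(0)+o(1)\}\,\ell^{s-1}|u-1|^{s-1}.$$
Because $\bar e(0)=0$, the case $u=0$ bounds $Q(0)=\int\phi_0Q$. The remainder $\bar e(\ell u)-Q(u)$, integrated against $\phi_0$, is at most $C\eta^{1-m}\eta^{s-1}\ell^{s-1}=C\eta^\alpha\ell^{s-1}$ in modulus.

Define $\tilde a$ by adding $\Pi(\hat a)\ell^m\int\phi_0(u)u^m\,du/m!$ to $\hat a_0$, leaving the other coordinates unchanged. Since $\hat a-a^*\to0$ and $\ell^m\le\ell^{s-1}$, (A.19) now gives
$$|\tilde a_0-a_0^*|\le(c_s\Lambda+C\eta^\alpha)\ell^{s-1}. \tag{A.20}$$

Use $\tilde a$ in Step 3. We have
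$$e_{\tilde a}(u)=(\tilde a_0-a_0^*)f(0)+O\Big(u^{s-1}+\ell^{s-1}u^\alpha+\sum_{1\le j<m}\ell^{s-1-j}u^j\Big).$$
Since $r\ge s-1$, the right side of (A.6) is $O(\sigma^{\zeta-1})$. Also $\sigma=o(\ell)$. Hence (A.5) yields, on $|x-\theta|<\sigma$,
$$G_{\tilde a}'=f(0)\{q'-(\tilde a_0-a_0^*)q\}+o(\ell^{s-1}/\sigma).$$
Smoothing changes $q$ by $O(b/\sigma^2)=o(1/\sigma)$ and $q'$ by $O(\rho/\sigma^3)$. Moreover $q\le g(0)/\sigma$. Writing $v=(x-\theta)/\sigma$, we deduce from (A.20) that on $\mathcal W$,
$$|\sigma^3H(x)/f(0)-\sigma g'(v)|\le g(0)d_0,\qquad d_0=(c_s\Lambda+C\eta^\alpha)\sigma^2\ell^{s-1}.$$

Because $\beta>2$, (C₄) gives $\sigma|g'(v)|\ge(1-\eta)g(0)|x-\theta|$ for $|v|$ below a positive constant that depends on η. For the remaining $x\in\mathcal W$ we have $\sigma|g'(v)|\ge|x-\theta|/L$, and $d_0=o(|x-\theta|)$.

So whenever $x\in\mathcal W$ and $|x-\theta|>d=d_0/(1-2\eta)$, the quantity $\sigma^3H(x)$ has the sign of $\theta-x$, and its modulus is at least a constant multiple of $|x-\theta|$. The variance bound in (A.13) is unchanged. The argument for (A.14) therefore bounds the risk by $d+O(\rho^2/d+\rho)=d\{1+o(1)\}$. Letting $\sigma\to0$ and then $\eta\to0$ in the upper and lower bounds proves (10).
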